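# Polylogarithmic Capacity of Implicit Flow Networks at Fixed Slope Ratio and Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

An implicit flow network maps nodal demands to edge flows through a conservation law and monotone constitutive laws. This paper determines its statistical capacity. Suppose that a known weighted graph has $m$ edges, that each edge has its own unknown law through the origin, and that all slopes lie within a ratio $\kappa\ge2$. Normalize the demands and a linear observable of the flow in the energy norm. We prove that the worst-case fat-shattering dimension at scale $\epsilon$ is

$$(\log m)^{\Theta(\sqrt\kappa\,\log(1/\epsilon))}$$

whenever $\epsilon\le c/\kappa$ and $\log m\ge\epsilon^{-C}$, for absolute constants $c,C$. With an arbitrary matrix in place of the incidence matrix, it is $\Omega(m)$. The upper bound compresses the observable into a feedforward network of polylogarithmic size. The lower bound simulates norm-bounded feedforward networks on graphs. For fixed $\kappa,\epsilon$ and demands that respect known line ratings, we also learn the entire flow from polylogarithmically many randomly labeled snapshots, and we show that the exponent must grow like $\log(1/\epsilon)$.

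## 1 Introduction

Physical laws are built into learning models in the hope of reducing the amount of data they need. For network flows, Jia et al. [2] and Silva et al. [3] used approximate conservation in this way. Smith, Seccamonte, Swami, and Bullo [1] added a trainable constitutive law with slopes in an interval $[d_{\min},d_{\max}]$. Their *implicit flow network* (IFN) predicts power and water flows accurately from few labels, and their theorems show how to evaluate and differentiate it.

These results leave open how much the physics restricts what the model can fit. The question is most pressing when edges differ from one another, as aging pipes and lines do. There are then $m$ unknown functions, and each can influence every flow. The slope bounds make the layer a contraction, but we will see that contraction alone permits capacity proportional to $m$.

Conservation on a *graph* reduces this capacity exponentially. The reason is that a graph is poor at focusing energy. At fixed slope ratio $\kappa=d_{\max}/d_{\min}$ and accuracy $\epsilon$, one fixed-point iteration lets an edge depend, in effect, on only polylogarithmically many others. About $\sqrt\kappa\log(1/\epsilon)$ accelerated iterations matter. We show that suitable graphs gain a polylogarithmic factor in every one of them.

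### 1.1 Contributions

The main result is (i) the capacity formula in the abstract, with an exponent that is sharp up to an absolute constant in the stated range, and an exponential separation from layers without graph structure (Theorem 2.3). It rests on two comparisons with explicit networks. (ii) At fixed $\kappa$ and $\epsilon$, every normalized scalar output of an IFN is approximated in mean square by $\operatorname{polylog}(m)$ neurons (Theorem 3.2). (iii) Every feedforward network with $n$ neurons and nonexpansive layers is reproduced, up to a known attenuation and a prescribed error, by an IFN with $\exp(\operatorname{poly}(n))$ edges (Theorem 3.4). Finally, we give (iv) upper and lower bounds on the number of snapshots needed to learn all flows under rated demands (Theorem 4.1).

The upper bounds allow arbitrary edge-dependent laws, so they cover a shared law as in [1]. The lower bounds use edge-dependent laws.

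### 1.2 Related Work

**Generalization of Implicit Networks** The bounds for equilibrium models in [6, 7] grow polynomially with the width or the number of parameters. For explicit networks, spectral norm constraints alone do not give width-independent bounds [8]. To our knowledge, no polylogarithmic capacity bound was known for nonlinear flow networks. Our sampling step is a version of Maurey's method, which Barron and Klusowski [9] applied to paths in deep networks.

**Localization of Electrical Flows** Both upper bounds depend on a theorem of Schild, Rao, and Srivastava [4] about *linear* networks, stated below. Its sharpening in [5] would affect only our constants. We combine it with a known accelerated iteration, called the Eyre–Milton scheme for composites [10] and Peaceman–Rachford splitting for equilibrium networks [11].

**Expressivity of Resistive Networks** Nonlinear resistive networks with amplifiers are universal approximators [12]. Without amplifiers, they approximate all continuous, monotone, shift-equivariant maps of potentials [13]. We instead bound the slopes and the input and output gains, and ask what a given size can achieve. Our simulation borrows sequential lamination from homogenization [14], Halmos's dilation [15], and the balanced reflection circuit of microwave engineering.

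**Learning from Equilibria** Contrastive training of nonlinear resistive networks converges globally when there are no hidden nodes [13]. The update in Section 4 adapts the surrogate-gradient idea of GLM-tron [16] and of online inverse optimization [17]. The new part of that section is the dependence on network size.

### 1.3 Preliminaries and Notation

Graphs are connected, with $m\ge3$ arbitrarily oriented edges, weights $a\in\mathbb R^m_{>0}$, and signed incidence matrix $B$. Parallel edges are allowed. We write $[a]=\operatorname{diag}(a)$, $\|\cdot\|$ for the Euclidean and spectral norms, and $|\cdot|$ for the entrywise absolute value. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $\kappa\ge2$ and $0<\epsilon\le\frac12$, and

$$\delta=\frac{\sqrt\kappa-1}{\sqrt\kappa+1},\qquad \Phi=\Big(\frac{\kappa\log m}{\epsilon}\Big)^{\sqrt\kappa\,\log(\kappa/\epsilon)}.$$

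We will use that $\delta>\frac16$, $(1-\delta)^{-1}\le\sqrt\kappa$, and $2/\sqrt\kappa\le\log(1/\delta)\le 3/\sqrt\kappa$.

Let $\Pi$ be the orthogonal projection onto $\operatorname{Img}([a]^{1/2}B^\top)$, and let $R=I-2\Pi$. The localization theorem [4] states that every weighted graph with node set $\mathcal V$ satisfies $\big\||\Pi|\big\|=O(\log^2|\mathcal V|)$. (Merging parallel edges leaves this norm unchanged.) Hence

$$2\le\rho:=2\,\big\||R|\big\|\le C\log^2m. \tag{1}$$

## 2 Capacity of Implicit Flow Networks

**Definition 2.1** (IFN with Edge-Dependent Laws). A *$\kappa$-law* is a function $h:\mathbb R\to\mathbb R$ with $h(0)=0$ whose difference quotients lie in $[\kappa^{-1/2},\kappa^{1/2}]$. Given a $\kappa$-law $h_e$ for each edge and a demand $u\in\operatorname{Img}(B)$, the IFN outputs the unique $f$ such that, for some $x$,

$$Bf=u,\qquad f_e=a_e\,h_e\big((B^\top x)_e\big)\quad\text{for all } e. \tag{2}$$

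A *dense layer* is defined by the same equations, with $B$ any real matrix with $m$ columns.

Rescaling $x$ converts any slope interval of ratio $\kappa$ to the one above without changing $f$. Weights known only up to a bounded factor can be absorbed into the laws by enlarging $\kappa$.

We use coordinates in which the energy norm $\|\cdot\|_{2,[a]^{-1}}$ of [1] is Euclidean:

$$y_h(u)=[a]^{-1/2}f,\qquad s(u)=[a]^{1/2}B^\top(B[a]B^\top)^\dagger u .$$

The vector $s(u)$ is the normalized flow when every law is the identity. The map $u\mapsto s(u)$ is a linear bijection onto $\operatorname{Img}(\Pi)$, so we may specify a demand by giving $s$.

**Definition 2.2** (Capacity). Fix a weighted graph and a unit vector $v\in\mathbb R^m$, and let $F_h(u)=\langle v,y_h(u)\rangle$. Demands $u_1,\dots,u_N$ with $\|s(u_i)\|\le1$ are *$\epsilon$-shattered* if there are thresholds $t_i$ such that, for every $b\in\{\pm1\}^N$, some choice of $\kappa$-laws gives

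$$b_i\,(F_h(u_i)-t_i)\ge\epsilon\quad\text{for all } i.$$

Let $\operatorname{Cap}(m,\kappa,\epsilon)$ be the largest such $N$, over all weighted graphs with at most $m$ edges and all $v$.

This is the fat-shattering dimension, which governs the sample complexity of distribution-free agnostic regression [18].

**Theorem 2.3** (Capacity). *The following hold with absolute constants $c,C$:*

1. *$\operatorname{Cap}(m,\kappa,\epsilon)\le\Phi^C$;*

2. *if $\epsilon\le c/\kappa$ and $\log m\ge\epsilon^{-C}$, then*
$$(\log m)^{c\sqrt\kappa\,\log(1/\epsilon)}\le\operatorname{Cap}(m,\kappa,\epsilon)\le(\log m)^{C\sqrt\kappa\,\log(1/\epsilon)};$$

3. *if $\epsilon\le1/100$ and $m\ge20$, some dense layer with at most $m$ coordinates $\epsilon$-shatters at least $m/20$ demands.*

Thus the slope ratio, which controls the running time in [1], also sets the exponent of the capacity.

### 2.1 The Reflection Form

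All of our proofs use the following standard change of variables [10, 11]. Let $\varphi_e(t)=\sqrt{a_e}\,h_e^{-1}(t/\sqrt{a_e})$, which is again a $\kappa$-law. Define $\sigma_e$ by $\sigma_e(t+\varphi_e(t))=t-\varphi_e(t)$. Both $\varphi$ and $\sigma$ act entrywise on vectors.

**Lemma 2.4** (Reflection Form). *For graphs and for dense layers, $h_e\mapsto\sigma_e$ is a bijection from $\kappa$-laws to $\delta$-Lipschitz functions vanishing at $0$. Moreover, $y_h(u)=\frac12(w+\sigma(w))$, where $w$ is the unique solution of*

$$w=2s+R\,\sigma(w). \tag{3}$$

*Every $w'$ satisfies $\|w'-w\|\le\sqrt\kappa\,\|w'-2s-R\sigma(w')\|$. In particular, $\|w\|\le2\sqrt\kappa\,\|s\|$.*

## 3 Comparison with Explicit Networks

An *activation* is a 1-Lipschitz function $\psi:\mathbb R\to\mathbb R$ with $\psi(0)=0$.

**Definition 3.1** (Formula). A *skeleton* is a rooted tree in which each node $\nu$ carries a linear form $\ell_\nu(s)$ that is a multiple of one coordinate of $s$. Assigning an activation $\psi_\nu$ to each node gives a *formula*. Its output is the value of the root, where

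$$\operatorname{val}(\nu)=\psi_\nu\Big(\ell_\nu(s)+\sum_{\nu'\text{ child of }\nu}\operatorname{val}(\nu')\Big).$$

**Theorem 3.2** (Compression). *Fix a weighted graph, a unit vector $v$, and parameters $\kappa,\epsilon$. There are a number $S\le\Phi^C$ and a random skeleton with at most $S$ nodes, whose distribution does not depend on the laws or demands, such that:*

1. *for every choice $h$ of $\kappa$-laws, the skeleton has activations, independent of $u$, whose formula $\tilde F_h$ satisfies*
$$\mathbb E\,\big(\tilde F_h(u)-F_h(u)\big)^2\le\epsilon^2\|s(u)\|^2\quad\text{for all }u;$$

2. *$\mathbb E\sum_\nu|\ell_\nu(s)|\le S\|s\|$ for all $s$.*

Consequently, for any distribution of demands with $\|s\|\le1$, some network with $\Phi^C$ neurons matches $F_h$ to root-mean-square error $\epsilon$. It reads the linear flow on at most $\Phi^C$ edges.

For the converse, we need a size measure that is small for tree-like networks.

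**Definition 3.3** (Nonexpansive Network and Span). A *nonexpansive network* of depth $L$ is a map $\mathcal N(\xi)=\alpha^{L+1}$, where

$$\alpha^1=\xi,\qquad\alpha^{l+1}=W_l\,\psi^l(\alpha^l),\qquad\|W_l\|\le1,$$

and $\psi^l$ applies an activation to each entry. The coordinates of $\alpha^1,\dots,\alpha^{L+1}$ are its *neurons*. Each neuron has an *in-port* and an *out-port*. A *layout* partitions the ports into blocks and arranges the blocks in a rooted tree, subject to two rules:

1. if neuron $j$ feeds neuron $k$ with nonzero weight, the out-port of $j$ and the in-port of $k$ share a block;
2. the two ports of each neuron lie in the same block or in adjacent blocks.

The *span* of the layout is the largest total number of ports on a path starting at the root.

A network with $n$ neurons always has a one-block layout, of span $2n$. Call a matrix a *splitting* if its columns are unit vectors with disjoint supports.

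**Theorem 3.4** (Simulation). *Let $\mathcal N$ be a nonexpansive network with depth $L$, $n$ neurons, and a layout of span $D$. Let $0<\eta\le\frac12$. There is a weighted graph with*

$$\log m\le CD^3\log(n\kappa/\eta),$$

*together with a matrix $U$ and a splitting $V$, none of which depend on the activations, such that:*

1. *$U$ maps into $\operatorname{Img}(\Pi)$, has norm at most $1$, and is within $\eta$ of a splitting in norm;*

2. *let $\mathcal E_{\rm out}$ be the set of edges on which $V$ has nonzero rows. There are $\kappa$-laws, equal to the identity on $\mathcal E_{\rm out}$, such that for every $\xi$ the flow $y$ under the demand $s=U\xi$ satisfies*
$$\big\|\,y|_{\mathcal E_{\rm out}}-\delta^L\,V\mathcal N(\xi)\big\|\le\eta\|\xi\|.$$

Exponential size cannot be avoided. Statement 3 of Theorem 2.3 comes from a network of depth two. For fixed $\kappa$, small fixed $\eta$, and large $n$, statement 1 forces any graph that simulates this network in the above sense to have $\exp(n^{\Omega_\kappa(1)})$ edges.

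## 4 Learning the Flow Functions

We now predict the whole flow vector. Suppose that known *ratings* $\bar s\in\mathbb R^m_{>0}$, normalized so that $\|\bar s\|\le1$, bound the linear flow: $|s(u)|\le\bar s$ entrywise. This is a condition on the demands alone. Demands are drawn independently from an unknown distribution that satisfies it, and the true laws $h^*$ are unknown $\kappa$-laws.

A *snapshot* consists of a demand $u$ and the entries of $y_{h^*}(u)+\zeta$ on a random set of labeled edges. Edge $e$ is labeled with known probability $p_e\ge p>0$. The noise satisfies $\mathbb E\zeta=0$ and $\mathbb E\|\zeta\|^2\le1$. Demands, labeled sets, and noise vectors are independent of one another and across snapshots.

The learner stores a slope function $\theta_e$ for each edge and uses $\varphi_e(t)=\int_0^t\theta_e$. Set

$$L=\Big\lceil\tfrac{\sqrt\kappa}{2}\log\tfrac{4\kappa^{3/2}}{\epsilon}\Big\rceil,\qquad q=2\sum_{j=0}^L|R|^j\,\bar s,\qquad\gamma=\frac{p\,\epsilon^2}{68\,\kappa^{3/2}}. \tag{4}$$

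---

**Algorithm 1** Learning the laws from $T$ snapshots.

1. Set $\theta_e\equiv1$ for every edge.
2. For each snapshot, compute the flow $y$ under the current laws. Then, for each edge $e$ with a label $Y_e$:
   - let $\chi_e$ equal $\operatorname{sign}(y_e)$ on the part of $[-q_e,q_e]$ between $0$ and $y_e$, and zero elsewhere;
   - add $\dfrac{\gamma\,(y_e-Y_e)}{p_e\,q_e}\,\chi_e$ to $\theta_e$, and clip the result to $[\kappa^{-1/2},\kappa^{1/2}]$.
3. Return the laws $\hat h$ used in a uniformly random round.

---

Each round takes one forward pass and no differentiation through the layer.

**Theorem 4.1** (Learning All Flows). *In this setting, with expectations taken over training and a fresh demand $u$:*

1. *on every graph, if $T\ge\Phi^C/p$, then Algorithm 1 achieves $\mathbb E\|y_{\hat h}(u)-y_{h^*}(u)\|^2\le\epsilon^2$;*

2. *if $\epsilon\le c$ and $\log m\ge\epsilon^{-C}$, there are a graph with at most $m$ edges, ratings, and a demand distribution with the following property. Every learner that uses at most $(\log m)^{c\log(1/\epsilon)}$ snapshots has expected squared error greater than $\epsilon^2$ for some choice of $2$-laws. This holds even if all edges are labeled without noise.*

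For fixed $\kappa$ and $p$, small $\epsilon$, and large $m$, the worst-case number of snapshots is therefore $(\log m)^{\Theta(\log(1/\epsilon))}$. In particular, no bound polynomial in both $\log m$ and $1/\epsilon$ is possible.

## 5 Conclusion

At fixed slope ratio and accuracy, conservation on a graph reduces the capacity of an implicit layer from at least linear to polylogarithmic in its size. In the range of Theorem 2.3, the exponent is proportional to the number of accelerated iterations needed to evaluate the layer.

Several limitations remain. The bounds are asymptotic, and they are not numerically informative at the sizes tested in [1]. Accuracy is absolute in the energy norm, so amplifying the input or output by a factor $g$ amounts to replacing $\epsilon$ by $\epsilon/g$. Theorem 4.1 uses a fresh labeled set in each snapshot, and its two exponents match only up to a factor that depends on $\kappa$. Lossy flows and laws with unbounded slope ratio are not covered.

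## References

[1] K. D. Smith, F. Seccamonte, A. Swami, F. Bullo. Physics-informed implicit representations of equilibrium network flows. NeurIPS, 2022.

[2] J. Jia, M. T. Schaub, S. Segarra, A. R. Benson. Graph-based semi-supervised & active learning for edge flows. KDD, 2019.

[3] A. Silva et al. Combining physics and machine learning for network flow estimation. ICLR, 2021.

[4] A. Schild, S. Rao, N. Srivastava. Localization of electrical flows. SODA, 2018.

[5] O. Gurel-Gurevich, A. Nachmias, S. Sachdeva. A tight bound on localization of electrical flows. Preprint, 2026.

[6] C. Pabbaraju, E. Winston, J. Z. Kolter. Estimating Lipschitz constants of monotone deep equilibrium models. ICLR, 2021.

[7] S. Wu Fung, B. Berkels. A generalization bound for a family of implicit networks. Preprint, 2024.

[8] G. Vardi, O. Shamir, N. Srebro. The sample complexity of one-hidden-layer neural networks. NeurIPS, 2022.

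[9] A. R. Barron, J. M. Klusowski. Approximation and estimation for high-dimensional deep learning networks. Preprint, 2018.

[10] D. J. Eyre, G. W. Milton. A fast numerical scheme for computing the response of composites using grid refinement. Eur. Phys. J. Appl. Phys., 1999.

[11] E. Winston, J. Z. Kolter. Monotone operator equilibrium networks. NeurIPS, 2020.

[12] B. Scellier, S. Mishra. A universal approximation theorem for nonlinear resistive networks. arXiv:2312.15063.

[13] H. J. van Waarde, B. Scellier, E. T. Nguyen. Target-clamped contrastive learning in nonlinear resistive networks with monotone elements. arXiv:2611.24162.

[14] G. W. Milton. *The Theory of Composites*. Cambridge University Press, 2002.

[15] P. R. Halmos. Normal dilations and extensions of operators. Summa Brasil. Math., 1950.

[16] S. Kakade, A. T. Kalai, V. Kanade, O. Shamir. Efficient learning of generalized linear and single index models with isotonic regression. NeurIPS, 2011.

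[17] A. Bärmann, A. Martin, S. Pokutta, O. Schneider. An online-learning approach to inverse optimization. arXiv:1810.12997.

[18] M. Anthony, P. L. Bartlett. *Neural Network Learning: Theoretical Foundations*. Cambridge University Press, 1999.

# A Proofs

## A.1 Proof of Lemma 2.4

A difference quotient $\lambda$ of $\varphi_e$ corresponds to the difference quotient $(1-\lambda)/(1+\lambda)$ of $\sigma_e$. This maps $[\kappa^{-1/2},\kappa^{1/2}]$ onto $[-\delta,\delta]$. Conversely, $\sigma_e$ determines $\varphi_e$, because $t\mapsto\frac12(t+\sigma_e(t))$ is an increasing bijection.

Equations (2) say that

$$\Pi y=s,\qquad(I-\Pi)\,\varphi(y)=0. \tag{5}$$

Put $w=y+\varphi(y)$, so that $\sigma(w)=y-\varphi(y)$. Then (5) becomes $\Pi w=2s-\Pi\sigma(w)$ and $(I-\Pi)w=(I-\Pi)\sigma(w)$, which is (3). Since $R$ is orthogonal, the right side of (3) is a $\delta$-contraction. This gives existence, uniqueness, and the error bound. Taking $w'=0$ bounds $\|w\|$. ∎

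## A.2 Proof of Theorem 3.2

**Sampling.** The vector $\pi=\sum_{j\ge0}(|R|/\rho)^j\mathbb 1$ is positive and satisfies $|R|\pi\le\rho\pi$. Put $p_{ik}=|R_{ik}|\pi_k/(|R|\pi)_i$. Form a random matrix $\tilde R$ whose row $i$ averages $K$ independent draws of $(R_{ik}/p_{ik})\,e_k^\top$, with $k$ chosen with probability $p_{ik}$. Then $\mathbb E\tilde R=R$ and $\mathbb E|\tilde R|=|R|$. Since $R$ is symmetric, every $z$ satisfies

$$\mathbb E\|(\tilde R-R)z\|^2\le\frac1K\sum_i\rho\,\pi_i\sum_k|R_{ik}|\frac{z_k^2}{\pi_k}\le\frac{\rho^2}{K}\|z\|^2. \tag{6}$$

Similarly, let $\tilde v$ average $K$ independent draws of $e_k/v_k$, with $k$ chosen with probability $v_k^2$. Then $\mathbb E|\tilde v|=|v|$ and $\mathbb E\langle\tilde v-v,z\rangle^2\le\|z\|^2/K$.

**Error.** Take $K=\lceil(16\kappa\rho/\epsilon)^2\rceil$ and $L=\lceil\frac{\sqrt\kappa}2\log(4\sqrt\kappa/\epsilon)\rceil$. With independent samples $\tilde R_1,\dots,\tilde R_L,\tilde v$, define

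$$w^0=2s,\qquad w^l=2s+\tilde R_l\,\sigma(w^{l-1}),\qquad\tilde F_h=\big\langle\tilde v,\tfrac12(w^L+\sigma(w^L))\big\rangle.$$

Let $\bar w=2\sqrt\kappa\|s\|$ and $E_l=(\mathbb E\|w^l-w\|^2)^{1/2}$. Put $\theta=\rho/\sqrt K$, so that $\theta\le\epsilon/(16\kappa)\le(1-\delta)/2$. We have $E_0\le\bar w$ and

$$w^l-w=R\big(\sigma(w^{l-1})-\sigma(w)\big)+(\tilde R_l-R)\,\sigma(w^{l-1}).$$

By (6), $E_l\le\delta E_{l-1}+\theta(\bar w+E_{l-1})$. Induction gives $E_l\le\bar w$, and hence $E_L\le(\delta^L+2\theta\sqrt\kappa)\bar w$. The map $\frac12(\mathrm{id}+\sigma)$ is 1-Lipschitz and fixes $0$. The root-mean-square error of $\tilde F_h$ is therefore at most

$$E_L+2\bar w/\sqrt K\le(\delta^L+4\theta\sqrt\kappa)\,\bar w\le\epsilon\|s\|.$$

**The skeleton.** Unfold this computation into a tree. The root has zero linear form, the identity activation, and one child for each draw in $\tilde v$. A node representing $w^l_e$, with $l\ge1$, has one child for each draw in row $e$ of $\tilde R_l$.

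For a node $\nu$ representing $w^l_e$, let $c_\nu\ne0$ be the product of the sampled coefficients, including the factors $1/K$, along its path from the root. Set $\ell_\nu(s)=2c_\nu s_e$ and $\psi_\nu(t)=c_\nu\sigma_e(t/c_\nu)$. For children of the root, use $\frac12(\mathrm{id}+\sigma_e)$ in place of $\sigma_e$.

This formula computes $\tilde F_h$ and has at most $S=2K^{L+1}$ nodes. By (1), $S\le\Phi^C$. Finally, independence gives

$$\mathbb E\sum_\nu|\ell_\nu(s)|=2\sum_{j=0}^L\big\langle|v|,|R|^j|s|\big\rangle\le4\rho^L\|s\|\le S\|s\|.\qquad∎$$

## A.3 Proof of Theorem 3.4

We first show that a graph can imitate an arbitrary projection, at a cost controlled by its sparsity pattern.

**Lemma A.1.** *Let $A$ have $M\ge2$ rows and orthonormal columns. Suppose that the columns are the nodes of a rooted tree with at most $D$ levels, and that each row is supported on a path starting at the root. For $0<\eta\le\frac12$, there are a weighted graph with $\log m\le CD^3\log(M/\eta)$ and a splitting $J\in\mathbb R^{m\times M}$ such that*

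$$\|\Pi J-J\Pi_0\|\le\eta,\qquad\text{where }\Pi_0=AA^\top .$$

*Proof.* We may assume that $D\le M$. Write $j\preceq i$ if $j$ equals $i$ or is an ancestor of $i$, and give the root depth $1$. Set

$$\Lambda=\lceil140M^35^D/\eta\rceil,\qquad\theta=14M^35^D/\Lambda\le\eta/10,\qquad T_j=\Lambda^{3(D+1-\operatorname{depth}j)}.$$

For each row $k$, choose $i(k)$ so that the row is supported on $\{j\preceq i(k)\}$. Choose a nonzero integer vector $g_k$, supported on this set, with $|g_{kj}-\Lambda A_{kj}|\le1$. Then $\|g_k\|_1\le2D\Lambda\le\Lambda^3$. The matrix $\Gamma$ with rows $g_k$ satisfies $\|\Gamma/\Lambda-A\|\le M/\Lambda$.

**The graph.** In the integer lattice whose coordinates are indexed by the columns, define the boxes

$$Q_i=\{x:\ |x_j|\le2T_j\text{ for }j\preceq i,\ \ x_j=0\text{ otherwise}\}.$$

Put $\omega_i=\prod_{j\preceq i}T_j^{-1}$, and define a probability distribution on $Q_i$ by $\mu_i(x)=\prod_{j\preceq i}(T_j-|x_j|)_+/T_j^2$. Then

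$$\omega_i|Q_i|\le5^D,\qquad|\mu_i(x\pm e_j)-\mu_i(x)|\le\omega_i/T_j\quad(j\preceq i). \tag{7}$$

The node set is $\bigcup_iQ_i$, and there are two kinds of edges:

- *Grid edges.* For each $i$, join each pair of lattice neighbors in $Q_i$ by an edge of weight $\omega_i$.
- *Edges of class $k$.* For each $x$ with $\mu_{i(k)}(x)>0$, add an edge from $x$ to $x+g_k$ of weight $\mu_{i(k)}(x)$.

The graph is connected. It has at most $M(D+1)(5\Lambda^{3D})^D$ edges, which gives the size bound. Let column $k$ of $J$ equal $\sqrt{a_e}$ on the edges of class $k$ and zero elsewhere. This is a splitting. For a potential $X$, write $\nabla X=[a]^{1/2}B^\top X$.

**Linear potentials.** Given $z$, take $X(x)=\langle z,x\rangle/\Lambda$. On the class edges, $\nabla X$ equals $J\Gamma z/\Lambda$. On the grid edges, its squared norm is at most $M5^D\|z\|^2/\Lambda^2$, by (7). Thus $\|JAz-\nabla X\|\le\theta\|z\|$, and so

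$$\|(I-\Pi)J\Pi_0\|\le\theta. \tag{8}$$

**Arbitrary potentials.** Now let $\|\nabla X\|=1$, and write $\partial_jX(x)=X(x+e_j)-X(x)$. By (7) and the Cauchy–Schwarz inequality,

$$\omega_i\sum_{x,\,x+e_j\in Q_i}|\partial_jX(x)|\le5^{D/2}. \tag{9}$$

For $j\preceq i$, define the mean slope $\beta_{ij}=\sum_x\mu_i(x)\,\partial_jX(x)$, and let $\beta_j=\beta_{jj}$.

We claim that $\beta_{ij}$ depends very little on $i$. Let $i'$ be the parent of $i$, and let $j\preceq i'$. On $Q_i$, put $Y(x)=X(x)-X(x-x_ie_i)$. Since $\mu_{i'}$ is a marginal of $\mu_i$, summation by parts gives

$$\beta_{ij}-\beta_{i'j}=\sum_x\mu_i(x)\,\partial_jY(x)=\sum_{x\in Q_i}\big(\mu_i(x-e_j)-\mu_i(x)\big)Y(x).$$

Summing along lines in direction $i$ gives $\sum_{Q_i}|Y|\le5T_i\sum|\partial_iX|$. By (7) and (9), the difference above is at most $5\cdot5^{D/2}\,T_i/T_j$ in absolute value. Since $T_i/T_j\le\Lambda^{-3}$, we obtain

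$$|\beta_{ij}-\beta_j|\le5D\cdot5^{D/2}\Lambda^{-3}\qquad(j\preceq i). \tag{10}$$

Next, fix a row $k$ and let $i=i(k)$. Then

$$(J^\top\nabla X)_k=\sum_x\mu_i(x)\big(X(x+g_k)-X(x)\big).$$

Expand the increment into $\|g_k\|_1$ unit steps $\operatorname{sign}(g_{kj})\,\partial_jX(x+d)$. Each shift has $\|d\|_1\le\|g_k\|_1$, and all steps stay in $Q_i$. By (7) and (9),

$$\Big|\sum_x\mu_i(x)\,\partial_jX(x+d)-\beta_{ij}\Big|\le\|d\|_1\,5^{D/2}\Lambda^{-3}.$$

Together with (10), this yields

$$\big|(J^\top\nabla X)_k-\langle g_k,\beta\rangle\big|\le2D\Lambda\,(2D\Lambda+5D)\,5^{D/2}\Lambda^{-3}\le14D^2\,5^{D/2}/\Lambda.$$

Hence $\|J^\top\nabla X-\Gamma\beta\|\le\theta$. Because $\|\Gamma/\Lambda-A\|\le\theta$, we have $\|\Lambda\beta\|\le(1+\theta)/(1-\theta)\le2$. So $J^\top\nabla X$ is within $3\theta$ of $A(\Lambda\beta)$, which proves

$$\|(I-\Pi_0)J^\top\Pi\|\le3\theta. \tag{11}$$

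Since $\Pi J-J\Pi_0=\Pi J(I-\Pi_0)-(I-\Pi)J\Pi_0$, the lemma follows from (8) and (11). ∎

We now prove the theorem in two steps.

**An exact dense layer.** Give the output neurons the activation $0$. For each neuron $j$, introduce two coordinates $j+$ and $j-$. Identify its in-port and out-port with the vectors

$$\mathbf i_j=(e_{j+}+e_{j-})/\sqrt2,\qquad\mathbf o_j=(e_{j+}-e_{j-})/\sqrt2 .$$

With $W_{kj}$ the weight from neuron $j$ to neuron $k$, define

$$Z=\sum_{j,k}W_{kj}\big(\mathbf i_k\mathbf o_j^\top+\mathbf o_j\mathbf i_k^\top\big)-\sum_{j\text{ in layer }1}\mathbf i_j\mathbf i_j^\top .$$

In the basis of ports, $Z$ is the direct sum of $-I$, a zero matrix, and the matrices $\begin{pmatrix}0&W_l^\top\\W_l&0\end{pmatrix}$. It is therefore symmetric with $\|Z\|\le1$. Add one companion coordinate for each port, for a total of $M=4n$ coordinates. In the basis of ports and companions, set

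$$R_0=\begin{pmatrix}Z&\sqrt{I-Z^2}\\\sqrt{I-Z^2}&-Z\end{pmatrix},\qquad\Pi_0=\tfrac12(I-R_0).$$

Then $R_0$ is a symmetric involution, so $\Pi_0$ is an orthogonal projection. Its image contains $s_0=\sum_{j\text{ in layer }1}\xi_j\mathbf i_j$. It defines a dense layer, with $B=\Pi_0$ and unit weights.

For a neuron $j$ in layer $l$, let $\gamma_j=\delta^{l-1}$ and

$$\sigma^0_{j\pm}(t)=\pm\sqrt2\,\delta\gamma_j\,\psi_j\big(t/(\sqrt2\gamma_j)\big).$$

Set $\sigma^0=0$ on the companions. All these functions are $\delta$-Lipschitz and vanish at $0$.

Let $\alpha_j$ be the value of neuron $j$ on input $\xi$, and put

$$z_0=\sum_j2\delta\gamma_j\,\psi_j(\alpha_j)\,\mathbf o_j,\qquad w_0=2s_0+R_0z_0 .$$

On the neuron coordinates, $w_0$ equals $2s_0+Zz_0=\sum_j2\gamma_j\alpha_j\mathbf i_j$. It follows that $\sigma^0(w_0)=z_0$, so $w_0$ solves (3). On the coordinates of the output neurons, the flow $y_0=\frac12(w_0+z_0)$ equals

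$$\delta^L\sum_{k\text{ output}}\mathcal N(\xi)_k\,\mathbf i_k. \tag{12}$$

**Transfer to a graph.** By the first layout rule, $R_0$ is block diagonal when each port is grouped with its block and its companion. Each diagonal block has trace zero, so the dimension of its $(-1)$-eigenspace equals its number of ports. Take orthonormal bases of these eigenspaces as the columns of $A$, so that $AA^\top=\Pi_0$.

Arrange the columns of each block in a chain, and attach this chain to the end of its parent's chain. The resulting tree has at most $D$ levels. By the second layout rule, each row of $A$ is supported on a path from the root. Apply Lemma A.1 with accuracy $\eta'=\eta/(6\kappa)$.

Set $\sigma_e(t)=J_{ek}\,\sigma^0_k(t/J_{ek})$ when $J_{ek}\ne0$, and set $\sigma_e=0$ on the remaining edges. These functions define $\kappa$-laws, and $\sigma(Jw')=J\sigma^0(w')$ for all $w'$. Let $U\xi=\Pi Js_0$. Then $\|U\|\le1$, and $U$ is within $\eta'$ of the splitting $\xi\mapsto Js_0$.

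For the demand $s=U\xi$,

$$\|Jw_0-2s-R\sigma(Jw_0)\|\le2\|Js_0-s\|+\|JR_0-RJ\|\,\|z_0\|\le6\sqrt\kappa\,\eta'\|\xi\|.$$

Lemma 2.4 gives $\|w-Jw_0\|\le\eta\|\xi\|$, and therefore $\|y-Jy_0\|\le\eta\|\xi\|$. Let $V$ have the columns $J\mathbf i_k$, for output neurons $k$. On their supports $\sigma_e=0$, which is the identity law. Statement 2 now follows from (12). ∎

## A.4 Proof of Theorem 2.3

**Statement 1.** Let $u_1,\dots,u_N$ be $\epsilon$-shattered, and choose laws $h_b$ for each sign pattern $b$. Apply Theorem 3.2 with accuracy $\epsilon/20$. Call a pair $(b,i)$ *bad* if

$$|\tilde F_{h_b}(u_i)-F_{h_b}(u_i)|>\epsilon/2\qquad\text{or}\qquad\sum_\nu|\ell_\nu(s(u_i))|>100S.$$

By Markov's inequality, each pair is bad with probability at most $1/50$. Fix a skeleton for which at most this fraction of all pairs is bad. Then at least $2^{N-1}$ patterns have at most $N/25$ bad indices.

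At an index that is not bad, every argument of an activation lies in $[-100S,100S]$, whichever activations are used. Let $\tau=\epsilon/(8S)$. On this interval, each activation is within $2\tau$ of an activation with slope $\pm1$ on each cell of the grid $\tau\mathbb Z$. To see this, move outward from $0$ and choose each slope so that the error at the next grid point is at most $\tau$.

Replacing all activations in this way changes the output by at most $2\tau S=\epsilon/4$. Comparing the new formula with the thresholds $t_i$ thus recovers $b_i$ at every index that is not bad.

There are at most $2^{CS^3/\epsilon}$ such formulas on the fixed skeleton. Each accounts for at most $\sum_{j\le N/25}\binom Nj\le2^{N/2}$ of our patterns. Hence $N\le CS^3/\epsilon\le\Phi^C$.

**Statement 2.** In the stated range, $\kappa/\epsilon\le\epsilon^{-2}\le\log m$. So the upper bound follows from statement 1.

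For the lower bound, let $r\ge2$ be a power of two. Let $H$ be an orthogonal $r\times r$ Hadamard matrix, with entries $\pm r^{-1/2}$. We build a network on the complete $r$-ary tree with $N=r^k$ leaves.

- Leaf $i$ is an input neuron. Its activation is $|\cdot|$ if $b_i=1$ and $0$ if $b_i=-1$. Its *signal* is its activated value.
- An internal node has $r$ neurons with activation $|\cdot|$. Their values are $H$ times the vector of the children's signals. The node's signal is $r^{-1/2}$ times the sum of their activated values.
- A single output neuron receives the signal of the root.

This is a nonexpansive network of depth $L=k+1$ with $n\le4r^k$ neurons. If one child of a node has signal $1$ and the others have signal $0$, the node has signal $1$. Hence $\mathcal N(e_i)=(1+b_i)/2$.

For the layout, give each internal node a block containing its in-ports and its children's out-ports. Put the in-port of each leaf in the same block as its out-port. The remaining ports form a top block. The span is at most $2r^2L$.

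Choose $L=\lfloor\log(1/(4\epsilon))/\log(1/\delta)\rfloor$. Then $\delta^L\ge4\epsilon$, and the condition $\epsilon\le c/\kappa$ gives

$$c\sqrt\kappa\log(1/\epsilon)\le k<L\le1/\epsilon.$$

Apply Theorem 3.4 with $\eta=\epsilon$, and let $v$ be the single column of $V$. The graph, $U$, and $v$ do not depend on $b$. Under the demand $Ue_i$, the observable is within $\epsilon$ of $\delta^L(1+b_i)/2$. These $N$ demands are therefore $\epsilon$-shattered, with thresholds $\delta^L/2$.

The logarithm of the number of edges is at most

$$C(r^2L)^3\log(4r^k\kappa/\epsilon)\le Cr^7\epsilon^{-5}.$$

Take $r$ to be the largest power of two not exceeding $(\log m)^{1/14}$. If the exponent in the hypothesis $\log m\ge\epsilon^{-C}$ is large enough, the graph has at most $m$ edges and $r\ge(\log m)^{1/15}$. Thus $N\ge(\log m)^{k/15}$, as required.

**Statement 3.** Use the same network with $k=1$, and stop at the exact dense layer of Section A.3. It has $4(2r+1)\le10r$ coordinates. By (12), it shatters $r$ demands with margin $\delta^2/2>1/100$. Take $r$ to be the largest power of two not exceeding $m/10$. ∎

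## A.5 Proof of Theorem 4.1

**Statement 1.** We first show that the true flow $y^*=y_{h^*}(u)$ is almost dominated by $q$. Iterate (3) from $w^0=2s$, using the true laws. Since $|\sigma(w')|\le|w'|$ entrywise, we have $|w^L|\le q$. Also $\|w-w^L\|\le2\sqrt\kappa\,\delta^L$ and $|y^*|\le|w|$. By (4),

$$\|(|y^*|-q)_+\|\le\frac{\epsilon}{2\kappa},\qquad\|q\|\le4\rho^L. \tag{13}$$

Let $\theta_e^\circ$ equal the derivative of $\varphi_e^*$ on $[-q_e,q_e]$ and $1$ elsewhere. Let $\varphi_e^\circ$ be the corresponding $\kappa$-law. By (13), $\|\varphi^*(y^*)-\varphi^\circ(y^*)\|\le\epsilon/(2\sqrt\kappa)$.

Consider a round with current laws $\varphi$, prediction $y$, and error $g=y-y^*$. By (5), $g\in\ker\Pi$, while $\varphi(y)$ and $\varphi^*(y^*)$ lie in $\operatorname{Img}(\Pi)$. Therefore

$$\kappa^{-1/2}\|g\|^2\le\langle\varphi^\circ(y)-\varphi^\circ(y^*),g\rangle=G+\langle\varphi^*(y^*)-\varphi^\circ(y^*),g\rangle,$$

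where

$$G=\langle\varphi^\circ(y)-\varphi(y),g\rangle=\sum_eg_e\,\langle\theta_e^\circ-\theta_e,\chi_e\rangle_{L^2}.$$

Thus $\|g\|^2\le\sqrt\kappa\,G+\frac\epsilon2\|g\|$, which implies

$$\|g\|^2\le2\sqrt\kappa\,G+\epsilon^2/4. \tag{14}$$

Let $\Psi=\sum_eq_e\|\theta_e-\theta_e^\circ\|_{L^2}^2$. Initially, $\Psi\le2\kappa\|q\|^2$. Clipping does not increase $\Psi$. We also have $\|\chi_e\|_{L^2}^2\le q_e$, and $\|g\|\le4\sqrt\kappa$ by Lemma 2.4. Conditional on the past and the current demand, the expected change in $\Psi$ is at most

$$-2\gamma G+\gamma^2(\|g\|^2+1)/p\le-2\gamma G+17\kappa\gamma^2/p.$$

Summing over rounds and using (14), we find

$$\frac1T\sum_{t=1}^T\mathbb E\|g_t\|^2\le\frac{2\kappa^{3/2}\|q\|^2}{\gamma T}+\frac{17\kappa^{3/2}\gamma}{p}+\frac{\epsilon^2}{4}.$$

The left side is the expected error of $\hat h$ on a fresh demand. The right side is at most $\epsilon^2$ once $T\ge272\,\kappa^3\|q\|^2/(p\epsilon^4)$. By (1) and (13), this threshold is at most $\Phi^C/p$.

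**Statement 2.** Fix $\kappa=2$. We construct many rated demands that drive flow through disjoint sets of edges, and then hide one bit in each set.

*A focusing network.* Let $H$ be as in Section A.4, let $k\ge1$, and put $d=kr$. There are $N=r^k$ *addresses* $\omega\in\{1,\dots,r\}^k$. Encode each one as the unit vector

$$x(\omega)=k^{-1/2}(He_{\omega_1},\dots,He_{\omega_k})\in\{\pm d^{-1/2}\}^d .$$

Consider the tree whose nodes are the sequences $((j_1,i_1),\dots,(j_l,i_l))$, with $0\le l\le k$, distinct $j_t\in\{1,\dots,k\}$, and $i_t\in\{1,\dots,r\}$. A node is *active* for $\omega$ if $\omega_{j_t}=i_t$ for all $t$. Each address activates $k!$ leaves, and each leaf is active for exactly one address.

Every node receives a signal $z\in\mathbb R^d$. The root receives the input, through a first layer with identity activations. A leaf consists of $d$ output neurons that hold its signal. Any other node has $2d^2$ neurons with activation $|\cdot|$ and values

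$$(z_t\pm z_{t'})/(2\sqrt d),\qquad1\le t,t'\le d.$$

This linear map of $z$ is an isometry. For each pair $(t,t')$, subtract the activated "$-$" value from the activated "$+$" value, and divide by $\sqrt2$. If $z=\beta\,x(\omega)$ with $\beta\ge0$, the result is $\beta\,x(\omega)\otimes x(\omega)/\sqrt2$. Applying the orthogonal map $(I_k\otimes H^\top)\otimes I_d$ turns this into

$$\beta\,(2k)^{-1/2}\sum_{j=1}^ke_j\otimes e_{\omega_j}\otimes x(\omega).$$

Send slice $(j,i)$ to the child labeled $(j,i)$, and discard the slices that have no such child.

This defines a nonexpansive network of depth $k+1$. On input $x(\omega)/2$, an active leaf receives $\frac12(2k)^{-k/2}x(\omega)$, and every other leaf receives $0$. The vectors $\delta^{k+1}\mathcal N(x(\omega)/2)$ thus have disjoint supports and the common norm

$$\lambda=\tfrac12\,\delta^{k+1}\big(k!/(2k)^k\big)^{1/2}\ge15^{-(k+1)},$$

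where we used $k!\ge(k/e)^k$ and $\delta>\frac16$.

For the layout, group the out-ports of each non-leaf node with the in-ports of its children. Put the out-ports of a leaf in the same block as its in-ports, and place the remaining ports in a top block. The span is $O(kd^3)$, and $\log n=O(k\log d)$.

Apply Theorem 3.4 with $\eta=\lambda/(4\sqrt N)$. The logarithm of the number of edges is at most $(kr)^C$. Let the demand be $s(\omega)=Ux(\omega)/2$, with $\omega$ uniform, and let $y(\omega)$ be the resulting flow.

*Ratings.* Let $U_0$ be a splitting within $\eta$ of $U$. The unit vector $|U_0x(\omega)|$ does not depend on $\omega$. Hence the entrywise maximum of the $N$ vectors $|s(\omega)|$ has norm at most $\frac12(1+\eta\sqrt N)<1$. Increasing it slightly gives valid ratings.

*Hidden bits.* The output edges split into disjoint sets $\mathcal E_\omega$, according to the address that activates their leaf. For $e\in\mathcal E_\omega$, let $\tau_e=\max_{\omega'\ne\omega}|y_e(\omega')|$. Theorem 3.4 gives $\|\tau\|\le\eta\sqrt N=\lambda/4$ and $\|y(\omega)|_{\mathcal E_\omega}\|\ge\lambda-\eta$. Consequently,

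$$\sum_{e\in\mathcal E_\omega}\big(|y_e(\omega)|-\tau_e\big)_+^2\ge\lambda^2/4. \tag{15}$$

Choose independent uniform signs $b_\omega$. Replace each $e\in\mathcal E_\omega$ by two parallel edges of weight $a_e/2$, with the laws

$$h_\pm(t)=t\pm\tfrac14\,b_\omega\big(|t|-\tau_e/\sqrt{a_e}\big)_+ .$$

These are $2$-laws. Give each new edge the rating $\bar s_e/\sqrt2$, which bounds its linear flow and preserves $\|\bar s\|$.

The two laws average to the identity, so all potentials and all other flows are unchanged. The normalized flows on the new pair are

$$\big(y_e\pm\tfrac14\,b_\omega(|y_e|-\tau_e)_+\big)/\sqrt2 .$$

By the definition of $\tau_e$, the entire flow under demand $\omega$ now has the form $\bar y(\omega)+b_\omega\Delta(\omega)$, where $\bar y$ and $\Delta$ do not depend on the signs. By (15), $\|\Delta(\omega)\|\ge\lambda/8$.

After $T\le N/2$ snapshots, a fresh address is unseen with probability at least $\frac12$. Its sign is then independent of the data. Averaged over the signs, every learner therefore has expected squared error at least $\lambda^2/128$.

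Finally, choose the largest $k$ with $15^{-(k+1)}\ge12\epsilon$. Then $k=\Theta(\log(1/\epsilon))$ and $\lambda^2/128>\epsilon^2$. Since $\log m\ge\epsilon^{-C}$, we can choose a power of two $r\ge(\log m)^c$ for which the final graph has at most $m$ edges. This gives $N/2\ge(\log m)^{c\log(1/\epsilon)}$. ∎
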